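# A sharp threshold for improper policies in Bayesian learning of the optimal action-value function

Claude

*Autonomous unpublished manuscript*

## Abstract

A posterior for the optimal action-value function of a Markov decision process (MDP) can be built from Bellman's optimality equations, relaxed with a tolerance $\epsilon$, and a Gaussian prior of scale $\sigma$. Guo, Ho and Singh showed that an improper policy makes this likelihood constant along a family of half lines. We determine how much posterior mass this produces.

For every finite stochastic shortest path problem and every dataset that contains a loop, the posterior probability that the greedy policy contains an observed loop is, up to constant factors,
$$\min\{1,\ (\sigma/\epsilon)\,e^{-\Delta^2/2\epsilon^2}\},$$
uniformly in $\epsilon\le1\le\sigma$. Here $\Delta$ is an explicit reward margin. We also find the order of the joint law of the loops' locations and of the posterior probability of each policy. For $n$ states, boundedly many actions and step costs of at least one, the worst-case critical tolerance is $(1+o(1))(2n\log(\sigma\sqrt n))^{-1/2}$. With deterministic transitions and a wide prior, the factor $n$ disappears.

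**Keywords:** Bayesian reinforcement learning, stochastic shortest path, identifiability, end components, Laplace asymptotics

## 1 Introduction

An agent that explores by posterior sampling (Strens, 2000) draws a plausible action-value function and acts greedily on it until the task ends. In an undiscounted problem, the greedy policy may circle forever without reaching the goal. One would hope that a loop which has already been observed to lose reward is seldom chosen again. Whether this is true depends on the balance between the prior and the likelihood.

**Modelling.** Guo et al. (2025) put a Gaussian prior on a table of optimal action values and penalise its Bellman residuals with a Gaussian likelihood. Their Theorem 4 identifies a weakness of this model. If some policy has a recurrent non-goal state, there are a direction $u$ and a set of positive measure from which the likelihood is constant along $u$, whatever the data. The theorem does not say how many such directions there are, or how much posterior mass they carry.

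**Inference.** Their Theorem 3 writes the posterior as a sum of truncated Gaussian integrals, which are left unevaluated. They argue that the effect of improper policies fades as $\epsilon\to0$, and also that a small $\epsilon$ makes sampling difficult. It is therefore important to know how small $\epsilon$ must be.

**Approach and contributions.** We study the same posterior, for complete and incomplete datasets.

1. We describe all flat directions of the likelihood (Proposition 2). This contains Theorem 4 of Guo et al. and gives its converse.
2. We evaluate the posterior weight of every policy up to a constant factor, uniformly in $(\epsilon,\sigma)$ (Theorem 3).
3. Our main result (Theorem 4) gives matching upper and lower bounds on the mass of policies with loops. Up to constants, the maximal end components of the data trap the greedy policy independently, with explicit odds.
4. We give bounds with explicit constants (Theorem 6), and find the worst-case critical tolerance, including its leading constant (Corollary 8).

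Section 2 sets out the model and Section 3 reviews earlier work. The general results are in Section 4 and the examples are in Section 5. Section 6 discusses limitations. All proofs are in Appendix A.

### 1.1 Notations

The Euclidean norm is $\|\cdot\|$, and inequalities between vectors are coordinatewise. For positive functions of $(\epsilon,\sigma)$, we write $f\asymp h$ if $f/h$ lies between two positive constants for all $0<\epsilon\le1\le\sigma$. The constants may depend on the MDP and the data. We write $f\approx h$ if, in addition, $f/h$ has a limit as $\epsilon\to0$ and $\sigma\to\infty$ at arbitrary relative speeds.

## 2 Preliminaries

### 2.1 The MDP and the posterior

The MDP has an absorbing goal with zero reward and a set $S$ of $n$ other states. Let $X$ be the set of the $d$ non-goal state-action pairs, and let $s(x)$ be the state of the pair $x$. The transition probabilities form a substochastic matrix $P\in\mathbb R^{X\times S}$, whose missing mass goes to the goal.

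The data are a set $D\subseteq X$ of observed pairs and their rewards $r\in\mathbb R^D$. Write $U=X\setminus D$. For a table $\theta\in\mathbb R^X$, define
$$(M\theta)(s)=\max_{x:\,s(x)=s}\theta_x,\qquad g(\theta)=(\theta-PM\theta)_D .$$
The observed Bellman optimality equations are $g(\theta)=r$. The likelihood and the posterior are
$$L(\theta)=e^{-\|g(\theta)-r\|^2/2\epsilon^2},\qquad \hat p(A)=\frac{Z(A)}{Z(\mathbb R^X)},\qquad Z(A)=\int_A L(\theta)\,e^{-\|\theta\|^2/2\sigma^2}\,d\theta .$$

Policies are deterministic and stationary. We identify a policy $\pi$ with a set containing one pair $\pi(s)$ for each state. It is *proper* if it reaches the goal almost surely from every state. Put $\theta_\pi(s)=\theta_{\pi(s)}$ and
$$E_\pi=\{\theta:\theta_\pi=M\theta\},\qquad B_\pi\theta=(\theta-P\theta_\pi)_D .$$
The *cell* $E_\pi$ is the polyhedral cone on which $\pi$ is greedy, so posterior sampling plays $\pi$ with probability $\hat p(E_\pi)$. The cells have non-empty interiors, cover $\mathbb R^X$, and overlap in null sets. We have $g\le B_\pi$ everywhere, with equality on $E_\pi$. In particular, $g(\theta+v)\ge g(\theta)+g(v)$.

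### 2.2 Loops and end components

**Definition 1.** An *end component* is a non-empty set $C\subseteq D$ with two properties. First, $P(x,s(C))=1$ for all $x\in C$. Second, the graph on $s(C)$ with an edge $s(x)\to s'$ whenever $x\in C$ and $P(x,s')>0$ is strongly connected. A *loop* is an end component with exactly one pair at each of its states.

The union of two end components that share a state is an end component. Hence the maximal ones, $C_1,\dots,C_m$, have disjoint sets of states. Every loop lies in one $C_i$. Every $C_i$ contains a loop: choose one of its pairs at each of its states and take a recurrent class.

The loops contained in a policy $\pi$ are its non-goal recurrent classes that use only observed pairs. They are disjoint. Let
$$I(\pi)=\{i:\pi\text{ contains a loop in }C_i\},\qquad \mathcal T_I=\bigcup_{I(\pi)=I}E_\pi,\qquad \mathcal T=\bigcup_{I\ne\emptyset}\mathcal T_I .$$
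When $D=X$, the event $\mathcal T$ says that a greedy policy is improper.

A loop $\Lambda$ has a unique stationary distribution $\mu_\Lambda$, which we view as a vector in $\mathbb R^D$ with support $\Lambda$. Stationarity gives
$$\langle\mu_\Lambda,g(\theta)\rangle=\sum_{x\in\Lambda}\mu_\Lambda(x)\big(\theta_x-(M\theta)(s(x))\big)\le0,\quad\text{with equality on }E_\pi\text{ if }\Lambda\subseteq\pi. \tag{1}$$

### 2.3 Solutions to the Bellman optimality equations

**Theorem 1** (Bertsekas and Tsitsiklis, 1991). *Suppose a finite MDP has a proper policy, and every improper policy has value $-\infty$ from some state. Then the Bellman optimality equations have a unique solution that vanishes at the goal, namely the optimal value function.*

Call $\rho\in\mathbb R^D$ *admissible* if $\langle\mu_\Lambda,\rho\rangle<0$ for every loop $\Lambda$.

**Assumption 1.** A proper policy exists and $r$ is admissible.

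This holds when $r$ lists the true mean rewards of an MDP satisfying the hypotheses of Theorem 1, which are those of Guo et al. Indeed, suppose $\langle\mu_\Lambda,r\rangle\ge0$. Follow $\Lambda$ on its states and a proper policy elsewhere. This policy is improper, yet its expected partial sums of rewards are bounded below from every state.

If a proper policy exists, then
$$\text{for all admissible }\rho\text{ and all }z\in\mathbb R^U,\text{ some }\theta\text{ has }g(\theta)=\rho,\ \theta_U=z. \tag{2}$$
To see this, give the pairs in $D$ the rewards $\rho$, and redirect each $x\in U$ to the goal with reward $z_x$. Every improper policy of the new MDP contains a loop of negative mean reward, so Theorem 1 applies.

## 3 Related work

**Related works on the Bellman residual posterior.** The closest works are Guo et al. (2025) and Ho et al. (2026). The latter describes the unrelaxed posterior by a density on a manifold. It also shows that the relaxed posterior can put significant mass on improper policies, while the unrelaxed one does not. The qualitative effect is therefore theirs. To our knowledge, the matching bounds in $(\epsilon,\sigma)$, the threshold and its dependence on the number of states are new.

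**Related works on undiscounted fixed points.** Schweitzer and Federgruen (1978) described the solution sets of undiscounted optimality equations. Akian and Gaubert (2003, Theorem 1.1 and Corollary 1.3) extended this description to convex monotone maps. The geometric part of Proposition 2 is an instance of that theory, and we use its maximum principle and monotone iteration. We include short direct proofs because the main theorem needs the intermediate lemmas. End components are standard in probabilistic verification (de Alfaro, 1997).

**Other relevant works.** The competition between $\sigma/\epsilon$ and a Gaussian penalty is the mechanism of Lindley's (1957) paradox. The two scales $\epsilon$ and $\epsilon^2$ in Theorem 3 are familiar from posteriors that concentrate on a boundary (Bochkina and Green, 2014). Ievlev (2026) treats Laplace integrals near stratified minimum sets. Our minimum sets may be unbounded and the prior scale diverges. We control both effects with Hoffman's (1952) error bound.

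## 4 Bayesian learning with improper policies

### 4.1 The flat directions of the likelihood

Let $K=\{v:g(v)=0\}$. Choose a pair $x_i$ on a loop in each $C_i$, and put $\Psi(v)=(v_U,v_{x_1},\dots,v_{x_m})$.

**Proposition 2.** *Let $r$ be arbitrary.*

1. *If $v\in K$, then for every $\theta$ the function $t\mapsto L(\theta+tv)$ is constant for large $t$. It is constant for all $t\ge0$ if $\theta$ and $v$ share a cell.*
2. *If $v\notin K$, then $L(\theta+tv)\to0$ as $t\to\infty$, for every $\theta$.*
3. *$\Psi$ maps $K$ bijectively onto a convex polyhedral cone with non-empty interior in $\mathbb R^{|U|+m}$.*

*Proof.* See Appendix A.2.

Guo et al. (2025, Theorem 4) take $u_x$ to be the largest probability of reaching a given recurrent state from $x$. This vector satisfies $u=PMu$, so their theorem is part 1 for $v=u$ and a cell containing $u$. With complete data, part 3 shows that a non-zero flat direction exists only if an improper policy does.

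### 4.2 The posterior weight of a policy

Let $\rho_\pi$ be the point of the closed convex cone $B_\pi E_\pi$ nearest to $r$, and let $\delta_\pi=\|\rho_\pi-r\|$. Define the polyhedra
$$K_\pi=K\cap E_\pi,\qquad F_\pi=\{\theta\in E_\pi:B_\pi\theta=\rho_\pi\},\qquad G_\pi=\{\theta\in E_\pi:\langle\rho_\pi-r,B_\pi\theta\rangle=0\}.$$

**Theorem 3.** *For every $D$, every $r$ and every policy $\pi$,*
$$Z(E_\pi)\approx\sigma^{\dim K_\pi}\,\epsilon^{\,2d-\dim F_\pi-\dim G_\pi}\,e^{-\delta_\pi^2/2\epsilon^2}.$$

*Proof.* See Appendix A.3.

No genericity is assumed, so optimal actions may be tied. Dividing by the sum over policies gives the order of every probability used by posterior sampling.

### 4.3 The posterior probability of a loop

Under Assumption 1, define the positive numbers
$$\Delta_\Lambda=-\frac{\langle\mu_\Lambda,r\rangle}{\|\mu_\Lambda\|},\qquad \Delta_i=\min_{\Lambda\subseteq C_i}\Delta_\Lambda,\qquad \Delta=\min_i\Delta_i,\qquad \omega_i=\frac\sigma\epsilon\,e^{-\Delta_i^2/2\epsilon^2}.$$
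The margin $\Delta$ is the distance from $r$ to the inadmissible rewards. For a deterministic cycle, $\Delta_\Lambda$ is its total cost divided by the square root of its length.

**Theorem 4.** *Under Assumption 1, for every $I\subseteq\{1,\dots,m\}$,*
$$Z(\mathcal T_I)\approx\sigma^{|U|}\epsilon^{|D|}\prod_{i\in I}\omega_i. \tag{3}$$
*Consequently,*
$$\hat p(\mathcal T_I)\asymp\prod_{i\in I}\frac{\omega_i}{1+\omega_i}\prod_{i\notin I}\frac1{1+\omega_i},$$
*and, if $m\ge1$,*
$$\hat p(\mathcal T)\asymp\min\Big\{1,\ \frac\sigma\epsilon\,e^{-\Delta^2/2\epsilon^2}\Big\}.$$

*Proof.* See Appendix A.4.

The posterior odds of a loop in $C_i$ are therefore of order $\omega_i$. The probability of such a loop tends to zero if and only if $\omega_i\to0$, and tends to one if and only if $\omega_i\to\infty$. Each component contributes one factor $\sigma/\epsilon$, however many disjoint loops it contains.

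The threshold persists when the rewards are estimated.

**Corollary 5.** *Let Assumption 1 hold. Suppose $\epsilon\to0$, $\sigma\ge1$ and $2\epsilon^2\log\sigma\to\lambda\in[0,\infty)\setminus\{\Delta_1^2,\dots,\Delta_m^2\}$. Compute the posterior from rewards $\hat r$ that converge to $r$. Then $\hat p(\mathcal T_I)\to1$ for $I=\{i:\Delta_i^2<\lambda\}$.*

*Proof.* See Appendix A.4.

For example, suppose each pair in $D$ is observed $N$ times with Gaussian noise of variance $\tau^2$. Then $\hat r$ is the sample mean and $\epsilon^2=\tau^2/N$. To first order, the posterior discards the loops in $C_i$ at $N=2\tau^2\log\sigma/\Delta_i^2$.

### 4.4 Dependence on the size of the MDP

The constants in Theorem 4 depend on the MDP. The next bounds have no hidden constants.

**Theorem 6.** *Let Assumption 1 hold and let $m\ge1$.*

1. *Suppose $\epsilon\le\sigma$ and some $\theta^0$ satisfies $g(\theta^0)=r$ and $\|\theta^0\|_\infty\le\sigma$. Then*
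$$\hat p(\mathcal T)\le e^{7d}\,(\sigma/\epsilon)^n\,e^{-\Delta^2/2\epsilon^2}.$$
2. *Suppose the transitions are deterministic and $\sigma\ge4d^2\max\{\epsilon,\|r\|_\infty\}$. Then*
$$\hat p(\mathcal T)\le25\,d^2\,\frac\sigma\epsilon\sum_\Lambda e^{-\Delta_\Lambda^2/2\epsilon^2}.$$
*If also $r\le-1$, then $\hat p(\mathcal T)\le50\,d^3(\sigma/\epsilon)\,e^{-1/2\epsilon^2}$.*

*Proof.* See Appendix A.5.

When $r$ lists the true rewards, the optimal action-value function $Q^*$ satisfies $g(Q^*)=r$. Part 1 then only asks that the prior scale cover $Q^*$ and $\epsilon$.

## 5 Illustrative examples

### 5.1 A single loop

Example 1 of Guo et al. has one non-goal state, at which the agent can wait or move to the goal. Both rewards are $-1$ and both are observed, so $m=\Delta=1$. As $\epsilon\to0$ and $\sigma\to\infty$, direct integration gives $Z(\mathcal T_\emptyset)\sim2\pi\epsilon^2$ and $Z(\mathcal T)\sim\pi\sigma\epsilon\,e^{-1/2\epsilon^2}$. The odds of waiting forever are asymptotic to $\omega_1/2$.

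### 5.2 The necessity of a size-dependent tolerance

Stochastic transitions can amplify the same loop exponentially.

**Example 1.** The states are $s_0,\dots,s_{n-1}$. Each has an action *quit*, which leads to the goal, and an action *wait*. Waiting at $s_0$ returns to $s_0$. Waiting at any other state moves to $s_0$ with probability $q$ and otherwise stays put. All rewards are $-1$ and all pairs are observed.

It is optimal to quit at once, and $Q^*$ takes only the values $-1$ and $-2$. There is a single loop, and again $\Delta=1$.

**Proposition 7.** *In Example 1, let $\sigma\ge1$ and $q=e^{-h}$, where $11\le h\le\log(\sigma\sqrt n)$. If*
$$\max\{8h,n\}\le\frac1{2\epsilon^2}\le n(h-10),$$
*then $\hat p(\mathcal T)\ge1-e^{-n}$.*

*Proof.* See Appendix A.6.

The reason is that the posterior pays for the residual at $s_0$ only once. The value at $s_0$ can then rise until waiting is greedy everywhere, and each other state gains a factor $1/q$ in volume.

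This example matches Theorem 6. Fix $A\ge2$, and consider all MDPs with $n$ non-goal states, at most $A$ actions per state, a proper policy, deterministic rewards at most $-1$, and $\|Q^*\|_\infty\le\sigma$. Let $t^*(n,\sigma)$ be the infimum of those $t>0$ for which $1/(2\epsilon^2)\ge t$ implies $\hat p(\mathcal T)\le1/2$, for all these MDPs and all $D$.

**Corollary 8.** *Let $n\ge16$, $\sigma\ge2$ and $h=\log(\sigma\sqrt n)$. If $h$ exceeds a constant depending only on $A$, then*
$$n(h-10)\le t^*(n,\sigma)\le n(h+\log h).$$

*Proof.* See Appendix A.6.

The worst-case critical tolerance is thus $(1+o(1))(2nh)^{-1/2}$ as $h\to\infty$. In the deterministic setting of Theorem 6(2) with $r\le-1$, it suffices that $1/(2\epsilon^2)$ be of order $\log(d\sigma)$.

## 6 Discussion and conclusion

For a fixed MDP, the flat directions created by loops carry vanishing mass exactly when $(\sigma/\epsilon)e^{-\Delta^2/2\epsilon^2}\to0$. Widening the prior therefore costs only a logarithmic increase in precision. Increasing the number of states can cost much more. With stochastic transitions, a tolerance far below every reward and every action gap may still leave almost all the mass on improper policies.

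These results concern tabular models with a common tolerance, in which the transition probabilities of the observed pairs are known. The powers of $d$ in Theorem 6(2) have not been optimised. We have not treated discounting, function approximation or the regret of the online algorithm.

## Appendix A. Proofs

### A.1 Three lemmas on the Bellman residual

Let $K^+=\{v:g(v)\ge0\}=\bigcap_\pi\{v:B_\pi v\ge0\}$. This is a convex polyhedral cone containing $K$.

**Lemma 9.**

(a) *If $B_\pi w\le0$, and $w$ vanishes on $U$ and on the loops of $\pi$, then $w\le0$.*

(b) *If $B_\pi w=0$, then $w$ is constant on each loop of $\pi$.*

(c) *Every $v\in K^+$ is constant on each $C_i$.*

*Proof.* (a) Start at any pair and follow $\pi$ afterwards. Stop on reaching $U$, a loop of $\pi$, or the goal, which is given the value $0$. The stopping time is almost surely finite. The values of $w$ along the stopped chain form a bounded submartingale that ends at $0$.

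(b) A harmonic function of a finite irreducible chain is constant.

(c) Let $s$ minimise $Mv$ over $s(C_i)$, with minimum $y$. For each $x\in C_i$ at $s$, we have $y\ge v_x\ge(PMv)_x\ge y$. Hence $v_x=y$, and every successor of $x$ is also a minimiser. Strong connectivity completes the proof. ∎

**Lemma 10.** *Suppose $g(\theta^0)=\rho$ and $v\in K^+$. Then some $\theta$ with $g(\theta)=\rho$ agrees with $\theta^0+v$ on $U$ and on every loop $\Lambda$ with $\langle\mu_\Lambda,\rho\rangle=0$.*

*Proof.* Define $T$ by $(T\theta)_D=\rho+(PM\theta)_D$ and $(T\theta)_U=\theta_U$. This map is continuous and monotone. For $c\ge0$,
$$T(\theta^0-c\mathbf 1)\ge\theta^0-c\mathbf 1,\qquad T(\theta^0+c\mathbf 1)\le\theta^0+c\mathbf 1. \tag{4}$$
Since $g(\theta^0+v)\ge\rho$, the iterates of $T$ from $\theta^0+v$ decrease. By (4) they are bounded below, so they converge to a solution of $g(\theta)=\rho$.

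Each iterate $\theta'$ satisfies $g(\theta')\ge\rho$. If $\langle\mu_\Lambda,\rho\rangle=0$, then (1) gives $\langle\mu_\Lambda,g(\theta')-\rho\rangle\le0$. Hence $g(\theta')=\rho$ on $\Lambda$, and the iteration never changes the coordinates in $\Lambda$. ∎

**Lemma 11.** *The cone $\Psi(K^+)$ has non-empty interior in $\mathbb R^{|U|+m}$.*

*Proof.* Let $b$ be the indicator of $D\setminus\bigcup_iC_i$. We first find $V\in\mathbb R^S$ with
$$V(s(x))-(PV)_x\ge b_x\qquad(x\in D). \tag{5}$$
By Farkas' lemma, it suffices to show that $\langle\mu,b\rangle=0$ for every non-negative $\mu\in\mathbb R^D$ satisfying
$$\sum_{x:\,s(x)=s}\mu_x=\sum_x\mu_xP(x,s)\qquad(s\in S).$$
Such a $\mu$ is an invariant measure of the randomised rule that chooses pairs in proportion to $\mu$. Its support therefore splits into recurrent classes, each of which is an end component. Thus $\langle\mu,b\rangle=0$.

Adding a positive constant preserves (5), so assume $V\ge1$. Lemma 9(c), applied to $x\mapsto V(s(x))$, shows that $V$ is constant on each $s(C_i)$. Change these $m$ constants independently by less than $1/2$, and call the result $V'$. Then $V'(s(x))\ge(PV')_x$ for all $x\in D$.

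Set $v_x=V'(s(x))$ on $D$, and choose $v_U\in(-1/2,1/2)^U$ freely. Then $Mv\le V'$, so $v\in K^+$. The resulting values of $\Psi(v)$ fill an open box. ∎

### A.2 The flat directions

*Proof of Proposition 2.* Some cell $E_\pi$ contains $\theta+t_jv$ for a sequence $t_j\to\infty$. Being a closed convex cone, it contains $v$, and it contains $\theta+tv$ for all large $t$. For these $t$,
$$g(\theta+tv)=B_\pi\theta+t\,g(v).$$
If $\theta$ and $v$ share a cell, this identity holds for that cell and all $t\ge0$. Parts 1 and 2 follow.

Lemma 10 with $\theta^0=0$ and $\rho=0$ gives $\Psi(K)=\Psi(K^+)$. This is a convex polyhedral cone, with non-empty interior by Lemma 11.

For injectivity, suppose $v,v'\in K$ and $\Psi(v)=\Psi(v')$. By Lemma 9(c), $w=v-v'$ vanishes on $U$ and on every $C_i$. Choose $\pi$ with $v\in E_\pi$. Then $B_\pi w\le g(v)-g(v')=0$, so $w\le0$ by Lemma 9(a). By symmetry, $w=0$. ∎

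### A.3 The Gaussian integral over a cell

*Proof of Theorem 3.* We drop the subscript $\pi$. Since $\rho$ is the projection of $r$ onto the convex cone $BE$, we have $\langle\rho-r,\rho\rangle=0$. Moreover, the linear function $\ell(\theta)=\langle\rho-r,B\theta\rangle$ is non-negative on $E$. Hence $F\subseteq G$, and expanding the square gives
$$Z(E)=e^{-\delta^2/2\epsilon^2}\int_Ee^{-\Phi(\theta)}d\theta,\qquad \Phi(\theta)=\frac{\ell(\theta)}{\epsilon^2}+\frac{\|B\theta-\rho\|^2}{2\epsilon^2}+\frac{\|\theta\|^2}{2\sigma^2}.$$

Fix $\theta^0\in F$. The subspaces
$$Y_1=\operatorname{span}K_\pi,\quad Y_2=\operatorname{span}(F-\theta^0),\quad Y_3=\operatorname{span}G,\quad Y_4=\mathbb R^X$$
are increasing. With $Y_0=\{0\}$, substitute
$$\theta=\theta^0+\sigma u_1+u_2+\epsilon u_3+\epsilon^2u_4,\qquad u_j\in Y_j\cap Y_{j-1}^\perp .$$
The Jacobian is $\mathcal J=\sigma^{\dim K_\pi}\epsilon^{2d-\dim F-\dim G}$. It remains to show that $\int_Ee^{-\Phi}d\theta\approx\mathcal J$.

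*Upper bound.* Hoffman's bound states that the distance to a non-empty polyhedron is at most a constant times the norm of the constraint violations. Also, $F$ is the sum of a polytope and its recession cone $K_\pi$. So there is a constant $H$ such that, for $\theta\in E$,
$$\epsilon^2\|u_4\|\le\operatorname{dist}(\theta,G)\le H\ell(\theta),\qquad \epsilon\|u_3\|\le\operatorname{dist}(\theta,F)\le H\|B\theta-\rho\|,$$
$$\|u_2\|\le\operatorname{dist}(\theta,\theta^0+Y_1)\le H+H\|B\theta-\rho\|,\qquad \sigma\|u_1\|\le\|\theta\|+\|\theta^0\|.$$
For $\epsilon\le1\le\sigma$, it follows that $\Phi\ge a\sum_j\|u_j\|-b$ on $E$, with constants $a,b>0$. The integrand is thus dominated by a fixed integrable function of $u$.

*Lower bound.* Choose a basis of $Y_1$ from $K_\pi$. Extend it to a basis of $Y_2$ with vectors from $F-\theta^0$, then to $Y_3$ with vectors from $G$, and then to $Y_4$ with vectors from $E$. Add to $\theta^0$ all combinations of these vectors whose coefficients lie in $[0,\sigma]$, $[0,1/d]$, $[0,\epsilon]$ and $[0,\epsilon^2]$ for the four groups respectively.

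The resulting parallelepiped lies in $E$, because $F$ is convex and $E$ is a convex cone. Its volume is a fixed positive multiple of $\mathcal J$. On it, $\ell=O(\epsilon^2)$, $\|B\theta-\rho\|=O(\epsilon)$ and $\|\theta\|=O(\sigma)$. Hence $\Phi=O(1)$ there.

*Convergence.* For fixed $u$, as $\epsilon\to0$ and $\sigma\to\infty$,
$$\Phi\to\ell(u_4)+\tfrac12\|Bu_3\|^2+\tfrac12\|u_1\|^2.$$
Each inequality defining $E$ takes the form $\sigma a_1+a_2+\epsilon a_3+\epsilon^2a_4\ge0$, and its truth value is eventually constant. Dominated convergence gives the limit. ∎

### A.4 The posterior probability of a loop

*Proof of Theorem 4.* Write $\nu_\Lambda=\mu_\Lambda/\|\mu_\Lambda\|$ and $\Delta_I^2=\sum_{i\in I}\Delta_i^2$. The right side of (3) is
$$N_I=\sigma^{|U|+|I|}\,\epsilon^{|D|-|I|}\,e^{-\Delta_I^2/2\epsilon^2}.$$

*Step 1: no policy contributes more than $N_I$.* Suppose $I(\pi)=I$ and $\pi$ contains $k$ loops. By Lemma 9(a) and (b), an element of $\ker B_\pi$ is determined by its values on $U$ and by one value on each loop. By Lemma 9(c), the values on loops in the same $C_i$ coincide throughout $\operatorname{span}K_\pi$. Therefore
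$$\dim K_\pi\le|U|+|I(\pi)|,\qquad \dim K_\pi\le\dim F_\pi\le|U|+k. \tag{6}$$

The vectors $\nu_\Lambda$ with $\Lambda\subseteq\pi$ are orthonormal, and (1) gives $\langle\nu_\Lambda,\rho_\pi-r\rangle=\Delta_\Lambda$. Bessel's inequality yields
$$\delta_\pi^2\ge\sum_{\Lambda\subseteq\pi}\Delta_\Lambda^2\ge\Delta_I^2,$$
and the last inequality is strict if $k>|I|$.

Now apply Theorem 3. By (6), the power of $\sigma$ in $Z(E_\pi)/N_I$ is non-positive. If $\delta_\pi^2>\Delta_I^2$, the exponential factor dominates every power of $\epsilon$, so the ratio is bounded and tends to zero. Otherwise $k=|I|$, and
$$2d-\dim F_\pi-\dim G_\pi\ge d-|U|-|I|=|D|-|I|.$$
The power of $\epsilon$ in the ratio is then non-negative. In both cases, $Z(E_\pi)/N_I$ is bounded and convergent.

*Step 2: a nearby reward that makes the chosen loops costless.* In each $C_i$ choose a loop $\Lambda_i$ attaining $\Delta_i$, and take $x_i\in\Lambda_i$ in the definition of $\Psi$. Put
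$$\rho=r+\sum_{i\in I}\Delta_i\nu_{\Lambda_i}.$$
If $\Lambda\subseteq C_i$ and $i\notin I$, then $\langle\nu_\Lambda,\rho\rangle=-\Delta_\Lambda<0$. If $i\in I$, then
$$\langle\nu_\Lambda,\rho\rangle=-\Delta_\Lambda+\Delta_i\langle\nu_\Lambda,\nu_{\Lambda_i}\rangle\le0,$$
with equality exactly when $\Lambda=\Lambda_i$, by Cauchy–Schwarz.

Hence $r+t(\rho-r)$ is admissible for $0\le t<1$, and it lies in the range of $g$ by (2). That range is the closed set $\bigcup_\pi B_\pi E_\pi$. So $g(\theta^0)=\rho$ for some $\theta^0$.

*Step 3: some policy attains $N_I$.* Project $g^{-1}(\rho)$ onto the coordinates $U\cup\{x_i:i\in I\}$. By Lemmas 10 and 11, the image contains a translate of a cone with non-empty interior. It therefore contains balls of every radius.

On the other hand, $g^{-1}(\rho)$ is the union of the polyhedra $\{\theta\in E_\pi:B_\pi\theta=\rho\}$. Each non-empty one is the sum of a polytope and $K_\pi$. By comparing volumes, the points within a fixed distance of finitely many proper subspaces cannot cover arbitrarily large balls. Thus some $\pi$ satisfies
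$$\rho\in B_\pi E_\pi,\qquad \dim K_\pi\ge|U|+|I|.$$
When $|U|+|I|=0$, this holds for any cell containing $\theta^0$.

By (1), every loop $\Lambda$ of this policy has $\langle\nu_\Lambda,\rho\rangle=0$. By Step 2, it is one of the $\Lambda_i$ with $i\in I$. By (6), all of these loops must occur. Hence $I(\pi)=I$ and $\dim K_\pi=\dim F_\pi=|U|+|I|$.

By (1) again, $\rho-r$ is orthogonal to $B_\pi E_\pi$. Therefore $\rho_\pi=\rho$, $\delta_\pi^2=\Delta_I^2$ and $G_\pi=E_\pi$. Theorem 3 gives $Z(E_\pi)\approx N_I$.

Summing over the policies with $I(\pi)=I$ proves (3). Summing over $I$ gives $Z(\mathbb R^X)\asymp\sigma^{|U|}\epsilon^{|D|}\prod_i(1+\omega_i)$, and hence the estimate for $\hat p(\mathcal T_I)$. Finally,
$$\hat p(\mathcal T)\asymp1-\prod_i(1+\omega_i)^{-1}\asymp\min\{1,\max_i\omega_i\}.\qquad∎$$

*Proof of Corollary 5.* For $0<\eta<1$,
$$(1-\eta)\|g-r\|^2-\eta^{-1}\|\hat r-r\|^2\le\|g-\hat r\|^2\le(1+\eta)\|g-r\|^2+2\eta^{-1}\|\hat r-r\|^2.$$
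Let $\hat Z$ be the weight computed from $\hat r$. Apply (3) with the tolerances $\epsilon/\sqrt{1\pm\eta}$, take the stated limit, and then let $\eta\to0$. This gives
$$2\epsilon^2\log\hat Z(\mathcal T_I)\to\lambda|U|+\sum_{i\in I}(\lambda-\Delta_i^2).$$
The limit is uniquely maximised by $I=\{i:\Delta_i^2<\lambda\}$. ∎

### A.5 Bounds with explicit constants

*Proof of Theorem 6(1).* Suppose $\pi$ contains a loop. On $E_\pi$, (1) shows that the squared residuals on that loop sum to at least $\Delta^2$. Given $\theta_\pi$, integrate each coordinate in $D\setminus\pi$ against its own likelihood factor. Then integrate the remaining coordinates against the prior. Since $|D\cap\pi|\le n$,
$$Z(E_\pi)\le(2\pi)^{d/2}\sigma^{|U|}\epsilon^{|D|}(\sigma/\epsilon)^ne^{-\Delta^2/2\epsilon^2}.$$

To bound the total weight from below, take $\zeta\in[0,\sigma]^U$, extended by zero to $X$. Let $T$ be the map of Lemma 10 with $\rho=r$. Its iterates from $\theta^0+\zeta$ increase, and by (4) they stay below $\theta^0+\sigma\mathbf 1$. Their limit $\theta^\zeta$ is measurable in $\zeta$. It satisfies $g(\theta^\zeta)=r$, $\theta^\zeta_U=\theta^0_U+\zeta$ and $\|\theta^\zeta\|_\infty\le2\sigma$.

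The points $\theta=\theta^\zeta+\xi$ with $\xi\in[0,\epsilon]^D$ fill a set of volume $\sigma^{|U|}\epsilon^{|D|}$. On it, $\|g(\theta)-r\|_\infty\le\epsilon$ and $\|\theta\|_\infty\le3\sigma$. Hence
$$Z(\mathbb R^X)\ge e^{-5d}\sigma^{|U|}\epsilon^{|D|}.$$
There are at most $2^d$ policies, and $2\sqrt{2\pi}<e^2$. ∎

*Proof of Theorem 6(2).* Put $\omega_\Lambda=(\sigma/\epsilon)e^{-\Delta_\Lambda^2/2\epsilon^2}$, $\Omega=\sum_\Lambda\omega_\Lambda$ and $\beta=1+1/d$. We may assume $d^2\Omega\le1/25$. For a table $\theta$, write $\rho=g(\theta)$ and $z=\theta_U$.

*Step 1: paths.* A path starts at a pair, and at each state it reaches it chooses a pair there. It stops on reaching the goal or a pair in $U$. Let $R(x)\subseteq U\cup\{\text{goal}\}$ be the set of endpoints of the paths from $x$. This set is non-empty because a proper policy exists. Define
$$W(z)_x=\max_{e\in R(x)}z_e\quad(z_{\rm goal}=0),\qquad J=\int_{\mathbb R^U}e^{-\|W(z)\|^2/2\sigma^2}dz,\qquad N=(2\pi\epsilon^2)^{|D|/2}J.$$
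The map $W$ is positively homogeneous and $W(z)_U=z$, so $0<J<\infty$. If $U$ is empty, then $J=1$.

If $x'$ follows $x$ on a path, then $\theta_x\ge\rho_x+\theta_{x'}$, with equality when $x'$ is greedy. Summing along paths without repeated pairs gives
$$\theta_x\ge W(z)_x-\|\rho\|_1\ \text{ always},\qquad \theta_x\le W(z)_x+\|\rho\|_1\ \text{ if the greedy path from }x\text{ stops}. \tag{7}$$

*Step 2: coordinates.* Let $\Gamma$ be a family of $k\ge0$ loops with disjoint states. Let $O_\Gamma$ be the set of tables with a unique greedy policy whose loops are exactly $\Gamma$. Fix a pair $x_\Lambda$ in each $\Lambda\in\Gamma$. Put $y=(\theta_{x_\Lambda})_{\Lambda\in\Gamma}$, and let $\rho'$ be $\rho$ with the coordinates $x_\Lambda$ removed.

On each cell meeting $O_\Gamma$, the map $\theta\mapsto(\rho',z,y)$ is linear with determinant $\pm1$. Indeed, it is triangular when pairs are ordered by the number of greedy steps to $U$, the goal or some $x_\Lambda$.

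The map is also injective on $O_\Gamma$. If $\theta$ and $\tilde\theta$ have the same image, sum along the greedy path of $\theta$ from $x$ to the first such point. This gives $\tilde\theta_x\ge\theta_x$, and symmetry gives equality.

By (1), $\rho$ lies in the subspace $H_\Gamma$ of vectors that sum to zero on each $\Lambda\in\Gamma$. The measure $d\rho'$ is at most Lebesgue measure on $H_\Gamma$, since a coordinate projection does not increase volume.

*Step 3: a lower bound on $\|\theta\|$ in $O_\Gamma$.* Fix $e_\Lambda\in R(x_\Lambda)$ for each $\Lambda\in\Gamma$. Obtain $z^+$ from $z$ by setting the negative coordinates indexed by $\{e_\Lambda:\Lambda\in\Gamma\}$ to zero. Obtain $z'$ by multiplying those coordinates by $d^{-3/2}$ instead. Then $W(z)\le W(z^+)\le\max\{W(z),0\}$, and
$$|W(z^+)_x|\le|\theta_x|+\|\rho\|_1\qquad(x\in X).$$
If the greedy path from $x$ stops, this follows from $|W(z^+)_x|\le|W(z)_x|$ and (7). Otherwise the path enters some $\Lambda\in\Gamma$. Then $e_\Lambda\in R(x)$, so $W(z^+)_x\ge0$, and the first half of (7) suffices.

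Also, $\|W(z')-W(z^+)\|\le\|\theta\|/d$. Hence $\|W(z')\|\le\beta\|\theta\|+d\|\rho\|$. Using $(a+b)^2\le\beta a^2+(1+d)b^2$ and $\|y\|\le\|\theta\|$, we obtain
$$\|\theta\|^2\ge\beta^{-4}\big(\|W(z')\|^2+\|y\|^2/d\big)-2d^3\|\rho\|^2. \tag{8}$$

*Step 4: integration.* Insert (8) into the prior factor. We have $dz\le d^{3k/2}dz'$ and $\beta^{2(|U|+k)}\le e^2$. So the integral over $(z,y)$ is at most $e^2(\sqrt{2\pi}\,d^2\sigma)^kJ$.

Let $r_\Gamma$ be the orthogonal projection of $r$ onto $H_\Gamma$. On $H_\Gamma$, Pythagoras' theorem and the hypothesis on $\sigma$ give
$$\|\rho-r\|^2=\|\rho-r_\Gamma\|^2+\sum_{\Lambda\in\Gamma}\Delta_\Lambda^2,\qquad \frac{d^3\|\rho\|^2}{\sigma^2}\le\frac18+\frac{\|\rho-r_\Gamma\|^2}{8d\epsilon^2}.$$
Since $(1-\frac1{4d})^{-d/2}\le\sqrt{4/3}$ and $e^{17/8}\sqrt{4/3}<10$, integrating over $H_\Gamma$ yields
$$Z(O_\Gamma)\le10\,N\prod_{\Lambda\in\Gamma}d^2\omega_\Lambda. \tag{9}$$

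*Step 5: normalisation.* By (1) and (2), the image of $O_\emptyset$ contains almost every $(\rho,z)$ with $\rho$ admissible. Here we use that the tables with ties form a null set, whose image is also null. On $O_\emptyset$, (7) gives $\|\theta\|^2\le\beta\|W(z)\|^2+2d^3\|\rho\|^2$. For $\rho\sim\mathcal N(r,\epsilon^2I)$, it follows that
$$Z(O_\emptyset)\ge e^{-1/2}N\,\mathbb E\big[e^{-d^3\|\rho\|^2/\sigma^2};\ \rho\text{ admissible}\big]\ge e^{-1/2}N\big(1-\tfrac18-\Omega\big)\ge N/2.$$
The middle inequality uses $e^{-a}\ge1-a$ and a Gaussian tail bound for each loop. Summing (9) over non-empty $\Gamma$ gives
$$\hat p(\mathcal T)\le20\,(e^{d^2\Omega}-1)\le25\,d^2\Omega.$$

If $r\le-1$, then $\Delta_\Lambda^2\ge|\Lambda|$, and there are at most $d^l$ loops of length $l$. When $de^{-1/2\epsilon^2}\le1/2$, the geometric series gives $\sum_\Lambda e^{-\Delta_\Lambda^2/2\epsilon^2}\le2de^{-1/2\epsilon^2}$. Otherwise the last bound of the theorem exceeds one. ∎

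### A.6 The worst-case tolerance

*Proof of Proposition 7.* Put $t=1/(2\epsilon^2)$, and note that $\epsilon\le n^{-1/2}$. Let $a_j$ and $b_j$ be the coordinates for waiting and quitting at $s_j$, and let $V_j=\max\{a_j,b_j\}$. The residuals are
$$b_j+1\ \ (j\ge0),\qquad a_0-V_0+1,\qquad a_j-(1-q)V_j-qV_0+1\ \ (j\ge1).$$
The event $\mathcal T$ is $\{a_0\ge b_0\}$.

*The weight of $\mathcal T$.* Consider the region
$$a_0\in q^{-1}+[0,\sigma],\qquad a_j\in a_0-q^{-1}+[0,\epsilon/q]\ \ (j\ge1),\qquad b_j\in-1+[0,\epsilon]\ \ (j\ge0).$$
Here $a_j\ge0\ge b_j$ for all $j$. One residual equals $1$ and the others lie in $[0,\epsilon]$. Moreover, $a_0\le2\sigma\sqrt n$, $a_j\le2\sigma$ for $j\ge1$, and $|b_j|\le\sigma$. So $\|\theta\|^2\le9n\sigma^2$.

The region has volume $\sigma\epsilon^n(\epsilon/q)^{n-1}$, which is at least $\epsilon^{2n}q^{-n}$ because $\sigma/\epsilon\ge1/q$. Therefore
$$Z(\mathcal T)\ge\epsilon^{2n}e^{nh-t-11n/2}\ge\epsilon^{2n}e^{9n/2}.$$

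*The weight of the complement.* Here $V_0=b_0$. Bound the prior factor by one and put $e_0=b_0+1$. The integral over $a_0$ is at most $\sqrt{2\pi}\,\epsilon$. Given $b_0$, the integrals over $(a_j,b_j)$ for $j\ge1$ factorise.

In each factor, the region $a_j\le b_j$ contributes at most $2\pi\epsilon^2$. On $a_j\ge b_j$, change variables to the residuals $e_1=b_j+1$ and $e_2=q(a_j-b_0)+1$. The Jacobian is $1/q$, and the constraint becomes $e_2-qe_1\ge1-qe_0$. Each factor is therefore at most
$$2\pi\epsilon^2\Big(1+q^{-1}\,\mathbb P\big[\mathcal N(0,(1+q^2)\epsilon^2)\ge1-qe_0\big]\Big).$$

If $e_0\le1/(2q)$, the probability is at most $e^{-t/8}\le q$, so the bracket is at most $2$. The bracket is always at most $2/q$. Under $\mathcal N(0,\epsilon^2)$, the event $e_0>1/(2q)$ has probability at most $e^{-t/4q^2}\le(q/2)^n$. Hence
$$Z(\mathcal T^c)\le(2\pi\epsilon^2)^n(2^{n-1}+1)\le\epsilon^{2n}e^{3n}.$$
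Comparing the two weights gives $\hat p(\mathcal T^c)\le e^{-n}$. ∎

*Proof of Corollary 8.* For the lower bound, take Example 1 with $q=e^{-h}$. It belongs to the class because $\|Q^*\|_\infty=2\le\sigma$. If $h\ge20$ and $n\ge16$, then $n(h-10)\ge\max\{8h,n\}$. Proposition 7 gives $\hat p(\mathcal T)>1/2$ at $1/(2\epsilon^2)=n(h-10)$.

For the upper bound, we may assume $m\ge1$, since otherwise $\mathcal T$ is empty. We have $d\le An$. We also have $\Delta\ge1$, because $r\le-1$ and $\|\mu_\Lambda\|\le1$. Write $1/(2\epsilon^2)=n\kappa$ with $\kappa\ge h+\log h$. Theorem 6(1) with $\theta^0=Q^*$ gives
$$\log\hat p(\mathcal T)\le n\big(7A+h+\tfrac12\log(2\kappa)-\kappa\big).$$
The bracket decreases in $\kappa$ on this range, and its value at $\kappa=h+\log h$ tends to $-\infty$ as $h\to\infty$. Hence $\hat p(\mathcal T)\le e^{-n}<1/2$ once $h$ is large enough in terms of $A$. ∎
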